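# A Sharp Greediness Threshold for Actor-Critic Methods, Applied to RUDDER and PPO

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how greedy the policy of an actor-critic method may become before convergence is lost. Let $\beta$ be the inverse temperature of the softmax policy, $\varepsilon$ the largest error of the critic's return prediction, and $\kappa$ the curvature of the critic network. For a tabular actor trained on redistributed rewards, we prove almost sure convergence to a unique policy whenever
$$\varepsilon(\beta+\kappa)\le 1 .$$
The critic may be nonlinear and need not be able to represent the return. The horizon, the number of states and the size of the rewards do not enter the condition. The condition is exact: for every triple that violates it, the same algorithm can cycle forever and can approximate any prescribed dynamical system. For linear critics, computing an equilibrium changes from polynomial time to PPAD-complete at the same threshold. For linear Monte Carlo and temporal difference action-value critics, we prove convergence when $\beta\varepsilon$ is below a constant divided by the horizon.

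## 1 Introduction

Practical actor-critic methods make their policies greedy during learning. Holzleitner et al. (2020) brought this feature into the convergence theory of PPO (Schulman et al., 2017) and RUDDER (Arjona-Medina et al., 2019), together with episodic samples and nonlinear critics. In their scheme, the inverse temperature of a softmax policy rises to a finite value $\beta$. They show that a large $\beta$ preserves the optimal actions once the actor has identified them, and they leave open how to choose it.

Their convergence argument treats the slow ordinary differential equation (ODE) as a gradient system. With an imperfect critic it need not be one. The policy selects the critic's data, the data decide where the critic errs, and the errors move the policy. This feedback grows with $\beta$.

Both extremes have been studied for linear approximation. Greedy policies can oscillate (Gordon, 1996; de Farias & Van Roy, 2000; Young & Sutton, 2020). Policies with a sufficiently small Lipschitz constant converge (Perkins & Precup, 2002; Melo et al., 2008; Zou et al., 2019), but the admissible constant is not tied to the critic's accuracy and may force nearly uniform policies. Zhang et al. (2023) point out this limitation and prove convergence to a region. Performance bounds for regularized methods carry an additive approximation error (Liu et al., 2019; Cayci et al., 2024), and so they do not decide whether the policy converges.

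The closest ideas come from performative prediction (Perdomo et al., 2020). Mofakhami et al. (2023) prove that retraining over a convex function class contracts, under a condition involving $\chi^2$-sensitivity, a bound on the loss derivative and a density ratio. Anagnostides et al. (2026) find a sharp transition to PPAD-hardness for freely chosen distribution maps. Our equilibria also resemble Berk–Nash equilibria (Esponda & Pouzo, 2016), for which Li & Oikonomou (2024) give a computational lower bound. To our knowledge, no exact threshold was known for actor-critic learning.

We show that:

- the policy converges if $\varepsilon(\beta+\kappa)\le1$, also for nonlinear critics (Theorem 1);
- this fails for every triple with $\varepsilon(\beta+\kappa)>1$ (Theorem 2);
- for linear critics, the same threshold is a computational barrier (Theorem 3);
- action-value critics obey a bound of the same kind, with a factor of the horizon (Theorem 4).

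Section 2 states the results. Section 3 proves Theorem 1 from a new inequality for on-policy regression. The other theorems are proved in the appendix.

## 2 The Main Results

### 2.1 Abstract Setting and Main Theorem

**Preliminaries.** Consider a finite MDP with action set $\mathcal A$ and time-aware states $\mathcal S$, all reachable. Let $\mathcal T$ be the set of possible episodes $\tau=(s_0,a_0,\dots,s_T,a_T)$. The return $G$ is bounded, may be delayed, and has conditional mean $\bar G(\tau)=\sum_t r(s_t,a_t)$. A policy $\pi$ has episode law $P_\pi$, visit probabilities $d_\pi(s)$ and value $J(\pi)=\mathrm E_\pi G$. For functions on $\mathcal T$ we write $\langle x,y\rangle=\sum_\tau x(\tau)y(\tau)$.

The method has the following components.

- *Critic.* A network $R(s,a;\omega)$ redistributes the reward. It is twice continuously differentiable in $\omega\in\Omega$, where $\Omega$ is a product of nondegenerate closed intervals, possibly $\mathbb R^k$. Its return prediction and loss are
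$$g_\omega(\tau)=\sum_{t=0}^T R(s_t,a_t;\omega),\qquad L_g(\pi,\omega)=\tfrac12\mathrm E_\pi\big(G-g_\omega(\tau)\big)^2 .$$
With histories as states, $R$ can be the difference of consecutive outputs of an LSTM.
- *Actor.* A table $\theta$ defines $\pi_\theta(a\mid s)\propto\exp(\beta\theta(s,a))$. Its target is the entropy-regularized redistributed reward-to-go,
$$q_{\theta,\omega}(s,a)=\mathrm E_{\pi_\theta}\Big[\sum_{k\ge t}R(s_k,a_k;\omega)-\frac1\beta\sum_{k>t}\log\pi_\theta(a_k\mid s_k)\ \Big|\ s_t=s,\ a_t=a\Big].$$
- *Greediness.* The behavior at step $n$ is $\pi_n\propto\exp(\beta_n\theta_n)$, where $0<\beta_n\to\beta$.

With a fresh episode $\tau_n$ from $\pi_n$ and its return $G^{(n)}$, the updates are
$$\theta_{n+1}(s,a)=\theta_n(s,a)+a(n)\big[\mu(s)\,(q_n-\theta_n)(s,a)+\xi_{n+1}(s,a)\big],\tag{1}$$
$$\omega_{n+1}=\mathrm{Proj}_\Omega\big[\omega_n+b(n)\,\big(G^{(n)}-g_{\omega_n}(\tau_n)\big)\nabla g_{\omega_n}(\tau_n)\big].\tag{2}$$
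Here $\mu(s)>0$, and the adapted target satisfies $q_n-q_{\theta_n,\omega_n}\to0$ on bounded runs. The $\xi_{n+1}$ are martingale differences whose conditional second moments are bounded by a continuous function of the iterates. The deterministic learning rates lie in $(0,1]$ and satisfy
$$\sum a(n)=\sum b(n)=\infty,\qquad \sum \big(a(n)^2+b(n)^2\big)<\infty,\qquad a(n)=o(b(n)).$$

A pair $(\theta,\omega)$ is *stationary* if $\nabla_\omega L_g(\pi_\theta,\omega)\cdot u\ge0$ for every feasible direction $u$ at $\omega$. It is an *equilibrium* if, in addition, $\pi_\theta\propto\exp(\beta q_{\theta,\omega})$.

**Assumptions on the critic.** Fix $\varepsilon>0$, $\kappa\ge0$ and a set $Z$ of pairs, which may be the whole space.

**(C1) Accuracy.** Every stationary $(\theta,\omega)\in Z$ satisfies $\max_{\tau\in\mathcal T}|\bar G(\tau)-g_\omega(\tau)|\le\varepsilon$.

**(C2) Curvature.** For all stationary $(\theta,\omega),(\theta',\omega')\in Z$, there is a feasible direction $u$ at $\omega$ with
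$$\mathrm E_{\pi_\theta}\big|g_{\omega'}-g_\omega-\nabla g_\omega\cdot u\big|\le\frac\kappa2\,\mathrm E_{\pi_\theta}(g_{\omega'}-g_\omega)^2 .$$

Thus $\kappa$ measures how quickly the set of predictions leaves its tangent cone, in the spirit of the inverse reach of Federer (1959). A *linear* critic, meaning one that is affine in $\omega$, has $\kappa=0$. For a network of any depth, we can take $\kappa=\Lambda/\sigma^2$ if the Hessians of $g_\omega(\tau)$ are bounded by $\Lambda$ and $\mathrm E_{\pi_\theta}(g_{\omega'}-g_\omega)^2\ge\sigma^2|\omega'-\omega|^2$.

**Main Theorem.**

**Theorem 1.** *Assume (C1), (C2) and $\varepsilon(\beta+\kappa)\le1$. Then all equilibria in $Z$ share one policy $\pi^*$ and one prediction $g^*$. Almost surely, on the event that the iterates are bounded and their limit points lie in $Z$, such an equilibrium exists and*
$$\pi_n\to\pi^*,\qquad g_{\omega_n}\to g^* .$$

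For a linear critic, take $Z$ to be the pairs with error at most $1/\beta$. Then almost every bounded run either has a convergent policy or has a prediction error whose upper limit exceeds $1/\beta$.

### 2.2 Application to RUDDER and PPO

Two instances of (1) are of particular interest.

- *RUDDER.* Draw $t$ uniformly. Act uniformly up to and including $a_t$, and then follow $\pi_n$. Move $\theta(s_t,a_t)$ by the fraction $a(n)$ towards the sampled target. This gives $\mu(s)=d_{\rm unif}(s)/((T+1)|\mathcal A|)$.
- *PPO.* With $\beta_n=\beta$, $\mu=1$ and $\xi=0$, the policy $\pi_{n+1}(\cdot\mid s)$ is the maximizer of
$$\sum_ap(a)q_n(s,a)+\frac1\beta\mathrm{Ent}(p)-\frac{1-a(n)}{\beta a(n)}\mathrm{KL}\big(p\,\|\,\pi_n(\cdot\mid s)\big).$$
This is an exact KL-penalized step with an entropy bonus.

The loss $L_g$ is the unregularized RUDDER loss of Holzleitner et al. (2020). Their actor regresses on the immediate redistributed reward. Ours uses the regularized reward-to-go, which also accounts for reward that the critic assigns to later steps. The two agree when $T=0$. As in Ren et al. (2022), the prediction residual is not passed to the actor.

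**Corollary 1.** *Let $\Omega$ be compact, let (C1) and (C2) hold on the whole space, and let $\varepsilon(\beta+\kappa)\le1$. Then both methods converge almost surely from every starting point, and*
$$\max_\pi J(\pi)-J(\pi^*)\le2\varepsilon+\frac{(T+1)\log|\mathcal A|}{\beta}.$$
*Let $\Delta$ be the smallest positive gap between an optimal state value and an optimal action value at that state. If $\Delta>2\varepsilon$ and*
$$\frac{T\log|\mathcal A|}{\Delta-2\varepsilon}<\beta\le\frac1\varepsilon-\kappa,$$
*then every most probable action of $\pi^*$ is optimal, in every state.*

### 2.3 The Threshold Is Sharp

**Theorem 2.** *Let $\beta,\varepsilon>0$ and $\kappa\ge0$ satisfy $\varepsilon(\beta+\kappa)>1$. Let $X$ be a $C^1$ vector field on $B=[-\frac12,\frac12]^d$, and let $\delta>0$. There are an MDP with $T=0$ and two actions, and a critic on $\Omega=[-1,1]^d$ that is linear if $\kappa=0$, with the following properties.*

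1. *The inequalities in (C1) and (C2) hold for all policies and all weights. Every $L_g(\pi,\cdot)$ is strongly convex.*
2. *For constant $\mu$, the slow ODE has an invariant, exponentially attracting family of policies with affine coordinates $w\in\mathbb R^d$. On $B$, after rescaling time, it reads $\dot w=\tilde X(w)$ with $\|\tilde X-X\|_{C^1}\le\delta$.*

*In particular, for $d=2$ there are an instance and a starting point at which both methods of Section 2.2, with $\beta_n=\beta$, fail to converge. The probability of failure tends to one if the learning rates are started at an index $n_0\to\infty$.*

In these examples, the actor's regression loss and the critic's loss are each strongly convex in their own parameters. Well-behaved loss landscapes therefore do not suffice for convergence. Taking $\kappa$ large shows that, for arbitrary networks, no positive error bound suffices either.

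Other algorithms face the same threshold. For a linear critic on a compact box, let $\pi_\omega$ be the entropy-regularized optimal policy for the reward $R(\cdot;\omega)$. The *equilibrium problem* takes the MDP, critic, box, $\beta$ and a tolerance $\nu$ as rational input. It asks for $\omega\in\Omega$ with
$$L_g(\pi_\omega,\omega)\le\min_{\omega'\in\Omega}L_g(\pi_\omega,\omega')+\nu .$$

**Theorem 3.** *Suppose (C1) holds on the whole space. If $\beta\varepsilon<1$, the equilibrium problem is solvable in time polynomial in the input length. For every fixed value of $\beta\varepsilon>1$ it is PPAD-complete, even with $T=0$, two actions and inverse polynomial $\nu$.*

### 2.4 Action-Value Critics

Let $Q^\pi$ be the entropy-regularized action value for the true reward. Take $\hat q_\omega=\phi\cdot\omega$ with linearly independent features and $\omega\in\mathbb R^k$. Use $q_n=\hat q_{\omega_n}$ in (1), and replace (2) by
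$$\omega_{n+1}=\omega_n+b(n)\sum_t\big(Y_t-\hat q_{\omega_n}(s_t,a_t)\big)\phi(s_t,a_t).$$
Here $Y_t$ is either the Monte Carlo or the TD(0) target for $Q^{\pi_n}$, including the terms $-\beta^{-1}\log\pi_n$ of later actions. An equilibrium is a fixed point of the mean updates. With the PPO step and $\theta_0$ in the span of the features, the actor stays log-linear and needs no table.

**Theorem 4.** *Let $\beta\varepsilon(T+1)\le\frac1{20}$. At most one equilibrium satisfies $\|\hat q_\omega-Q^{\pi_\theta}\|_\infty\le\varepsilon$. Almost surely, on the event that the iterates are bounded and $\limsup_n\|\hat q_{\omega_n}-Q^{\pi_n}\|_\infty\le\varepsilon$, this equilibrium exists and $\pi_n$ converges to its policy.*

*For the Monte Carlo critic and large $T$, uniqueness can fail at $\beta\varepsilon=34/T$.*

For uniqueness, the Monte Carlo critic thus pays a factor of the horizon that return decomposition avoids.

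## 3 Proof of Theorem 1

### 3.1 An Inequality for On-Policy Regression

Let $P,P'$ be positive laws on $\mathcal T$ and let $g,g'$ be predictions. Put $e=\bar G-g$, $e'=\bar G-g'$ and $f=g-g'$. Define
$$S=\langle f,P-P'\rangle+\frac1\varepsilon\big(\langle P,ef\rangle-\langle P',e'f\rangle\big)+\frac\kappa2\langle P+P',f^2\rangle .$$

**Lemma 1.** *Let $|e|,|e'|\le\varepsilon$ and $\varepsilon(\beta+\kappa)\le1$. If $P\ne P'$, then*
$$S<\frac1\beta\Big\langle P-P',\log\frac P{P'}\Big\rangle .$$
*If $P=P'$, then $S\le-\beta\langle P,f^2\rangle$.*

*Proof.* Fix an episode with probabilities $p$ and $p'$. Its contribution to $S$ is unchanged when primed and unprimed quantities are exchanged, so assume $p\ge p'$. Since $e=e'-f$, the contribution equals
$$(p-p')\Big(1+\frac{e'}\varepsilon\Big)f-\frac p\varepsilon f^2+\frac\kappa2(p+p')f^2 .$$
We have $|1+e'/\varepsilon|\le2$ and $1/\varepsilon-\kappa\ge\beta$. The contribution is therefore at most
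$$2(p-p')|f|-\beta pf^2\le\frac{(p-p')^2}{\beta p}.$$
For $p>p'$, we have $1-p'/p<\log(p/p')$. Summing over episodes gives both claims. ∎

Now let $(P,g)$ and $(P',g')$ come from stationary pairs in $Z$. Stationarity gives $\langle P,e\,\nabla g_\omega\cdot u\rangle\le0$ for feasible $u$. With (C1) and (C2), it follows that
$$-\langle P,ef\rangle\le\frac{\kappa\varepsilon}2\langle P,f^2\rangle,\qquad \langle P',e'f\rangle\le\frac{\kappa\varepsilon}2\langle P',f^2\rangle .$$
Hence $\langle f,P-P'\rangle\le S$, and Lemma 1 yields
$$\langle g-g',P-P'\rangle<\frac1\beta\Big\langle P-P',\log\frac P{P'}\Big\rangle\quad\text{if }P\ne P',\tag{3}$$
$$g=g'\quad\text{if }P=P'.\tag{4}$$

### 3.2 The Actor

For positive policies $\pi'$, let $\rho_{\pi'}(s)>0$ be weights that depend continuously on $\pi'$. For $x=(\theta,q)$, write $\pi_x=\pi_\theta$ and
$$\Gamma(x;\pi')=\sum_s\rho_{\pi'}(s)\sum_a(\pi_\theta-\pi')(a\mid s)\,(\theta-q)(s,a).$$
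Then $\Gamma(x;\pi')=0$ for all $\pi'$ exactly when $\pi_\theta\propto\exp(\beta q)$.

The next lemma uses the relative entropy familiar from mirror descent in monotone games (see, e.g., Pérolat et al., 2022). It does not assume that an equilibrium exists.

**Lemma 2.** *The following holds almost surely on bounded runs. Let $\mathcal L$ be the set of limit points of $x_n=(\theta_n,q_n)$, and suppose*
$$\Gamma(x;\pi_{x'})+\Gamma(x';\pi_x)>0\quad\text{for all }x,x'\in\mathcal L\text{ with }\pi_x\ne\pi_{x'}.\tag{5}$$
*Then $\pi_{\theta_n}$ converges. Moreover, some probability measure $m$ on $\mathcal L$ satisfies $\int\Gamma(x;\pi')\,dm(x)=0$ for every positive $\pi'$.*

*Proof.* Define
$$D_{\pi'}(\theta)=\sum_s\frac{\rho_{\pi'}(s)}{\beta\mu(s)}\mathrm{KL}\big(\pi'(\cdot\mid s)\,\|\,\pi_\theta(\cdot\mid s)\big).$$
Its partial derivatives are $\rho_{\pi'}(s)(\pi_\theta-\pi')(a\mid s)/\mu(s)$, and its Hessian is bounded. Taylor's formula gives
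$$D_{\pi'}(\theta_{n+1})=D_{\pi'}(\theta_n)-a(n)\Gamma(x_n;\pi')+\chi_n(\pi').\tag{6}$$
On bounded runs, the finitely many series
$$\sum_na(n)\xi_{n+1}(s,a),\qquad \sum_na(n)\pi_{\theta_n}(a\mid s)\xi_{n+1}(s,a),\qquad \sum_na(n)^2|\xi_{n+1}|^2$$
converge almost surely. Consequently, outside a single null set, $\sum_n\chi_n(\pi')$ converges for all $\pi'$ simultaneously, and $\theta_{n+1}-\theta_n\to0$. We now argue pathwise.

Let $m$ be a weak limit point of the empirical measures of $x_n$ with weights $a(n)$. It is supported on $\mathcal L$. Sum (6) and divide by the sum of the weights. Since $D_{\pi'}(\theta_n)$ is bounded, we obtain $\int\Gamma(x;\pi')\,dm(x)=0$ for all $\pi'$.

The left side of (5) therefore has integral zero under $m\otimes m$. It vanishes when $\pi_x=\pi_{x'}$ and is positive otherwise. Thus $\pi_x$ equals a single policy $\pi^*$ for $m$-almost every $x$. For any $x\in\mathcal L$ with $\pi_x\ne\pi^*$,
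$$\Gamma(x;\pi^*)=\int\big[\Gamma(x;\pi_{x'})+\Gamma(x';\pi_x)\big]\,dm(x')>0 .$$

Fix $\eta>0$. By compactness there is $c>0$ such that, for all large $n$, $D_{\pi^*}(\theta_n)\ge\eta$ implies $\Gamma(x_n;\pi^*)\ge c$. By (6) and $\sum a(n)=\infty$, the sequence $D_{\pi^*}(\theta_n)$ falls below $\eta$ infinitely often. An excursion above $\eta$ exceeds it by at most one increment plus a partial tail sum of the $\chi_n$. Both tend to zero. Since $\eta$ was arbitrary, $D_{\pi^*}(\theta_n)\to0$. ∎

### 3.3 Application to the Main Result

**Step 1: every limit point is stationary.** On the time scale $b(n)$, the actor's drift vanishes and both noise series converge. We use the standard ODE theorem for projected stochastic approximation (Kushner & Yin, 2003, Section 5.2; Borkar, 2008, Chapters 5–6). It says that on a bounded run, every limit point lies on a solution of the limiting ODE that is defined for all real times and stays in the limit set.

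Here that ODE keeps $\theta$ fixed and moves $\omega$ by the projected gradient flow of $L_g(\pi_\theta,\cdot)$. Along it, $\frac d{dt}L_g=-|\dot\omega|^2$. So there are times tending to $+\infty$ and to $-\infty$ along which $\dot\omega\to0$, and the solution accumulates at stationary pairs in both directions.

If the given limit point were not stationary, these two pairs would have different losses. But both lie in $Z$ and have the same $\theta$, so (4) shows that their predictions agree. This is a contradiction.

**Step 2: the actor's drift.** Choose $\rho_{\pi'}=d_{\pi'}$. Let $\pi=\pi_\theta$, $q=q_{\theta,\omega}$ and $\ell_\pi(\tau)=\sum_t\log\pi(a_t\mid s_t)$. Put
$$v(s)=\sum_a\pi(a\mid s)\big(q(s,a)-\beta^{-1}\log\pi(a\mid s)\big),$$
with $v=0$ after time $T$. Then $q(s,a)=R(s,a;\omega)+\mathrm E[v(s')\mid s,a]$. Also, $\theta-\beta^{-1}\log\pi$ depends only on the state. Telescoping gives
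$$
\begin{aligned}
\Gamma((\theta,q);\pi')&=\mathrm E_{\pi'}\sum_t\Big[R(s_t,a_t;\omega)+v(s_{t+1})-v(s_t)-\frac1\beta\log\pi(a_t\mid s_t)\Big]\\
&=\big\langle\beta^{-1}\ell_\pi-g_\omega,\ P_\pi-P_{\pi'}\big\rangle .
\end{aligned}\tag{7}
$$
Since $\ell_\pi-\ell_{\pi'}=\log(P_\pi/P_{\pi'})$, two such points satisfy
$$\Gamma(x;\pi_{x'})+\Gamma(x';\pi_x)=\frac1\beta\Big\langle P-P',\log\frac P{P'}\Big\rangle-\langle g-g',P-P'\rangle .\tag{8}$$

**Step 3: conclusion.** At two equilibria the left side of (8) is zero. By (3) and (4), their policies and predictions agree.

On a run, Step 1, (3) and (8) imply (5). Lemma 2 gives $\pi_n\to\pi^*$, and (4) gives $g_{\omega_n}\to g^*$. By (7), each $\Gamma(\cdot\,;\pi')$ is now constant on $\mathcal L$. Its mean under $m$ is zero, so every limit point is an equilibrium. ∎

**Finite Greediness and Optimality: Proof of Corollary 1.** In both methods, each new entry of $\theta$ is a convex combination of the old entry and a target. That target is bounded in terms of $R$ and the entries at later times. Backward induction bounds $\theta_n$, so Theorem 1 applies.

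At an equilibrium, $q=q_{\theta,\omega}$ solves the soft Bellman optimality equation for $R$. Hence $\pi^*$ maximizes $\mathrm E_\pi[g^*-\beta^{-1}\ell_\pi]$. The bound on $J$ follows from $|\bar G-g^*|\le\varepsilon$ and $0\le-\mathrm E_\pi\ell_\pi\le(T+1)\log|\mathcal A|$.

Let $q_R$ and $q_r$ be the unregularized optimal action values for $R$ and $r$. Then $0\le q-q_R\le\beta^{-1}T\log|\mathcal A|$. Fix a path leading to $s$. On every continuation, the sum of $R-r$ lies within $\varepsilon$ of the same constant $c(s)$. Thus $|q_R(s,a)-q_r(s,a)-c(s)|\le\varepsilon$. An optimal action therefore exceeds every suboptimal one in $q$ by at least $\Delta-2\varepsilon-\beta^{-1}T\log|\mathcal A|>0$. ∎

**Conclusions and Outlook.** A critic with error $\varepsilon$ and curvature $\kappa$ supports greediness up to $1/\varepsilon-\kappa$, and in the worst case no more. Particular MDPs may converge beyond this value. Our results use a maximum-norm error and a tabular or log-linear actor, and $\kappa$ can be infinite near singular points of a network. Deep actors trained by plain gradient steps remain open, as does the correct horizon dependence for TD critics.

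## References

- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
- J. Arjona-Medina et al. RUDDER: Return decomposition for delayed rewards. *NeurIPS*, 2019.
- V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.
- S. Cayci, N. He, R. Srikant. Convergence of entropy-regularized natural policy gradient with linear function approximation. *SIAM J. Optim.*, 2024.
- D. de Farias, B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.*, 2000.
- A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.
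- I. Esponda, D. Pouzo. Berk–Nash equilibrium. *Econometrica*, 2016.
- K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
- H. Federer. Curvature measures. *Trans. AMS*, 1959.
- K. Funahashi, Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 1993.
- G. Gordon. Chattering in SARSA(λ). Technical report, CMU, 1996.
- M. Holzleitner, L. Gruber, J. Arjona-Medina, J. Brandstetter, S. Hochreiter. Convergence proof for actor-critic methods applied to PPO and RUDDER. arXiv:2012.01399, 2020.
- H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- Y. Li, A. Oikonomou. Dynamics and contracts for an agent with misspecified beliefs. arXiv:2405.20423, 2024.
- B. Liu, Q. Cai, Z. Yang, Z. Wang. Neural proximal/trust region policy optimization attains globally optimal policy. *NeurIPS*, 2019.
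- F. Melo, S. Meyn, M. I. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.
- M. Mofakhami, I. Mitliagkas, G. Gidel. Performative prediction with neural networks. *AISTATS*, 2023.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.
- T. Perkins, D. Precup. A convergent form of approximate policy iteration. *NeurIPS*, 2002.
- J. Pérolat et al. Scaling mean field games by online mirror descent. *AAMAS*, 2022.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- Z. Ren, R. Guo, Y. Zhou, J. Peng. Learning long-term reward redistribution via randomized return decomposition. *ICLR*, 2022.
- A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Comput.*, 2018.
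- J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
- K. Young, R. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.
- S. Zhang, R. Tachet des Combes, R. Laroche. On the convergence of SARSA with linear function approximation. *ICML*, 2023.
- S. Zou, T. Xu, Y. Liang. Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*, 2019.

## A Appendix

### A.1 Proof of Theorem 2

Multiplying $r$, $R$ and $\theta$ by $\beta$ reduces the claim to $\beta=1$. The actions are $a=\pm1$, rewards are deterministic, and the initial state is uniform. The mean action at $s$ is $\bar a_s=\tanh y_s$, where $y_s=(\theta(s,1)-\theta(s,-1))/2$.

Call $\mathrm E[(r-R)\nabla R\mid s]$ the *force* of $s$. The forces sum to $-|\mathcal S|\nabla_\omega L_g$. Let $\pi^w$ be the policy of the table $\theta=R(\cdot\,;w)$.

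One group of states encodes $X$ as a tanh network, as in Funahashi & Nakamura (1993). A second group cancels the restoring force of the regression. The resulting map is a damped version of the desired one, as in Anagnostides et al. (2026).

**Encoding states.** Given $u,v\in\mathbb R^d$ and $c,p\in\mathbb R$, create two states indexed by $\varsigma=\pm1$, with
$$r=a(c+\varsigma p),\qquad R=a(c+v\cdot\omega)+\varsigma\,u\cdot\omega .$$
Their errors are at most $\varepsilon$ on $\Omega$ if $|p|,\|u\|_1,\|v\|_1\le\varepsilon/3$. Under $\pi^w$, their forces sum to
$$2pu\tanh(c+v\cdot w)-2(uu^\top+vv^\top)\omega .$$

The functions $\tanh(c+v\cdot w)$ with $\|v\|_1\le\varepsilon/3$ span a dense subspace of $C^1(B)$. Indeed, difference quotients at $v=0$ produce every monomial, for suitable $c$ (see Pinkus, 1999). Large coefficients can be split among many pairs. We can therefore arrange that
$$Y(w)=\sum_{\rm pairs}2pu\tanh(c+v\cdot w)$$
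is within $\delta/2$ of $X$ in $C^1(B)$. Adding pairs with $p=0$ and $v=0$ makes $\sum2(uu^\top+vv^\top)=\alpha I$ for some $\alpha>0$.

**Amplifying states.** If $\kappa=0$, set $\kappa'=0$. Otherwise choose $0\le\kappa'<\kappa$ with $\varepsilon(1+\kappa')>1$. Choose an integer $M$ so large that
$$x=\frac{1+\alpha/M}{1+\kappa'}$$
satisfies $x<\varepsilon$ and $\kappa'x<1$, and that $w+Y(w)/(Mx)$ is interior to $\Omega$ for all $w\in B$.

Let $1/\eta$ be a large integer. For each coordinate $i$, create $M/\eta^2$ states with
$$r=x,\qquad R=z+\frac{\kappa'}2z^2,\qquad z=a\eta\omega_i .$$
If their mean action is $\bar a$, their total force in coordinate $i$ is
$$M\Big[\frac{x\bar a}\eta-(1-\kappa'x)\omega_i-\frac32\kappa'\bar a\eta\omega_i^2-\frac12\kappa'^2\eta^2\omega_i^3\Big].\tag{9}$$

**Property 1.** For small $\eta$, all errors are at most $\varepsilon$. Take $u=\omega'-\omega$ in (C2). The remainder is zero in encoding states. In amplifying states it is $\kappa'(z'-z)^2/2$, while $|R'-R|\ge(1-\kappa'\eta)|z'-z|$. So (C2) holds pointwise for small $\eta$.

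The encoding losses are convex. By (9) and $\kappa'x<1$, the amplifying losses are strongly convex for small $\eta$, uniformly in the policy. Hence there is a unique stationary critic $\lambda$, and it is a Lipschitz function of $y=(y_s)$.

**Property 2.** Under $\pi^w$, we have $\bar a=\tanh(\eta w_i)$ in (9). Also $\alpha+M(1-\kappa'x)=Mx$. The total force is therefore
$$Y(w)+Mx(w-\omega)+o(1),\tag{10}$$
where the remainder tends to zero in $C^1$ as $\eta\to0$. By the implicit function theorem, the stationary critic for $\pi^w$ is $w+\tilde X(w)/(Mx)$ on $B$, with $\|\tilde X-X\|_{C^1}\le\delta$ for small $\eta$.

In every state, $(R(s,1;\omega)-R(s,-1;\omega))/2$ has the form $c_s+v_s\cdot\omega$. The slow ODE is thus
$$\dot y_s=\mu\big(c_s+v_s\cdot\lambda(y)-y_s\big).$$
The distance to the affine subspace $\{y_s=c_s+v_s\cdot w\}$ decays as $e^{-\mu t}$. On this subspace, $\dot w=\mu\tilde X(w)/(Mx)$ for $w\in B$.

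**Non-convergence.** Take $X(w)=(\frac1{16}-|w|^2)w+(-w_2,w_1)$. This field points strictly into the annulus $\frac18\le|w|\le\frac38$ and has angular velocity one. Every Euler scheme for it with sufficiently small steps and perturbations, and with divergent total time, stays in the annulus and turns forever.

Start at index $n_0$ with $w_{n_0}=(\frac14,0)$, $\theta_{n_0}=R(\cdot\,;w_{n_0})$ and the corresponding stationary critic. Define
$$w_{n+1}=w_n+a(n)\mu(\omega_n-w_n),\qquad \zeta_n(s)=y_{s,n}-c_s-v_s\cdot w_n,\qquad V_n=|\omega_n-\lambda(y_n)|^2 .$$
Strong convexity, nonexpansiveness of the projection and the Lipschitz property of $\lambda$ give
$$\zeta_{n+1}=(1-\mu a(n))\zeta_n+a(n)\xi'_{n+1},$$
$$V_{n+1}\le(1-c\,b(n))V_n+b(n)\xi''_{n+1}+C\big(b(n)^2+a(n)\big).$$
Here $c,C>0$, and $\xi',\xi''$ are bounded martingale differences.

By Doob's inequality, the suprema of the partial noise sums tend to zero in probability as $n_0\to\infty$. Subtracting these sums from the recursions, and using $a(n)=o(b(n))$, shows the same for $\sup_n|\zeta_n|$ and $\sup_nV_n$. With probability tending to one, $w_n$ is therefore an Euler scheme of the above kind, provided $\delta$ is small. The amplifying states have $y_{s,n}=\eta w_{n,i}+\zeta_n(s)$, so their policies do not converge. ∎

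### A.2 Proof of Theorem 3

Put $F(\omega)=\nabla_\omega L_g(\pi,\omega)|_{\pi=\pi_\omega}$. Dynamic programming evaluates $F$ to exponential accuracy in polynomial time. The bound and Lipschitz constant of $F$ on $\Omega$ have polynomial bit length.

**Below the threshold.** Let $\Omega'=\{\omega\in\Omega:\|\bar G-g_\omega\|_\infty\le1/\beta\}$. This rational polytope has a separation oracle, given by longest paths in the layered state graph. It has nonempty interior because $\varepsilon<1/\beta$. Its inequalities have polynomial bit length, so it contains a ball of radius $2^{-\mathrm{poly}}$.

For $\omega,\omega'\in\Omega'$, apply (8) to the regularized optimal policies. Its left side vanishes, so
$$\langle f,P-P'\rangle=\beta^{-1}\langle P-P',\log(P/P')\rangle .$$
Lemma 1, with error bound $1/\beta$ and $\kappa=0$, now gives
$$(F(\omega)-F(\omega'))\cdot(\omega-\omega')=\langle P',e'f\rangle-\langle P,ef\rangle\ge0 .$$

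For a monotone Lipschitz map on such a convex body, the ellipsoid method finds $\omega$ with $F(\omega)\cdot(\omega-\omega')\le\nu$ for all $\omega'\in\Omega'$ in polynomial time (Nemirovski et al., 2010; see also Anagnostides et al., 2025). By (C1), the minimizers of $L_g(\pi_\omega,\cdot)$ over $\Omega$ lie in $\Omega'$. Convexity then shows that $\omega$ solves the equilibrium problem.

**Membership in PPAD.** A sufficiently accurate approximate fixed point of $\omega\mapsto\mathrm{Proj}_\Omega(\omega-F(\omega))$ solves the problem. Finding one is in PPAD, because this map is polynomially computable and polynomially continuous (Etessami & Yannakakis, 2010).

**Hardness.** We use the hardness of constant-accuracy Nash equilibria in two-action polymatrix games of bounded degree (Rubinstein, 2018; Deligkas et al., 2022). It implies that, for some constant $\nu_0>0$, the following problem is PPAD-hard. Given $X_i(w)=\sum_{j=0}^dX_{ij}w_j$, with $w_0=1$ and $|X_{ij}|\le1$, find $w\in\Omega=[-1,1]^d$ such that $X(w)\cdot(w'-w)\le\nu_0$ for all $w'\in\Omega$.

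Use Appendix A.1 with $\beta=1$, $\varepsilon>1$ and $\kappa'=0$. Let $h=1/(2k)$ for an integer $k\ge2$. For each $(i,j)$, take $4k^3$ encoding pairs with $u=h\mathbf e_i$ and $p=hX_{ij}$. Set $(v,c)=(h\mathbf e_j,0)$ for $j\ge1$, and $(v,c)=(0,h)$ for $j=0$. Then
$$Y_i(w)=\sum_jX_{ij}\frac{\tanh(hw_j)}h,\qquad \alpha=\frac{2d+1}h .$$

Since $\pi_\omega=\pi^\omega$, equations (9) and (10) give
$$\big\||\mathcal S|F(\omega)+X(\omega)\big\|_\infty\le\frac{(d+1)h^2+Mx\eta^2}3 .$$
Polynomially large $k$, $M$ and $1/\eta$ make this at most $\nu_0/(4d)$ and keep all errors at most $\varepsilon$. The MDP thus has polynomial size.

The Hessian of $L_g$ has norm at most one. Compare a solution $\omega$ with $\omega+\sqrt\nu(\omega'-\omega)$ to obtain
$$-F(\omega)\cdot(\omega'-\omega)\le(1+2d)\sqrt\nu .$$
For $\sqrt\nu=\nu_0/(2|\mathcal S|(1+2d))$, it follows that $X(\omega)\cdot(\omega'-\omega)\le\nu_0$. ∎

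### A.3 Proof of Theorem 4

Put $H=T+1$. Let $\iota=0$ for Monte Carlo and $\iota=1$ for TD(0). For a function $f$ of state-action pairs, write $f_t=f(s_t,a_t)$ and $f_{-1}=0$. Define
$$B_\pi(f,e)=\mathrm E_\pi\sum_t(f_t-\iota f_{t-1})e_t,\qquad N_\pi(f)^2=\mathrm E_\pi\sum_t(f_t-\iota f_{t-1})^2 .$$
The mean critic update is $B_\pi(\phi,Q^\pi-\hat q_\omega)$. Telescoping gives $B_\pi(f,f)\ge N_\pi(f)^2/2$, so the fast ODE is affine and stable. As in Step 1 of Section 3.3, every limit point has the unique critic for which $e=Q^\pi-\hat q_\omega$ satisfies
$$B_\pi(f,e)=0\quad\text{for all }f\text{ in the span of the features.}\tag{11}$$

**Localization.** Let $Q^\circ$ and $\pi^\circ$ be the regularized optimal action value and policy. We claim that every limit point satisfies $\|\theta-Q^\circ\|_\infty\le2\varepsilon$.

Suppose this holds at times after $t$. There the logits of $\pi_\theta$ and $\pi^\circ$ differ by a function of range at most $4\beta\varepsilon$. Each statewise relative entropy is then at most $(4\beta\varepsilon)^2/8$. At time $t$,
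$$0\le Q^\circ-Q^{\pi_\theta}=\frac1\beta\mathrm E_{\pi_\theta}\Big[\sum_{k>t}\mathrm{KL}(\pi_\theta\|\pi^\circ)(s_k)\ \Big|\ s_t,a_t\Big]\le2T\beta\varepsilon^2\le\varepsilon .\tag{12}$$
Thus $|\hat q_\omega-Q^\circ|\le2\varepsilon$ at time $t$ for all limit points. Update (1) averages these targets with a convergent noise series, so $\theta$ obeys the same bound. Backward induction proves the claim. The same induction applies to equilibria with error at most $\varepsilon$.

**Comparison of two points.** Take two such points $(\theta,\omega)$ and $(\theta',\omega')$. Put $h=\theta-\theta'$, $f=\hat q_\omega-\hat q_{\omega'}$ and $\theta_z=\theta'+zh$ for $z\in[0,1]$. Subscripts $z$ and $\circ$ refer to $\pi_{\theta_z}$ and $\pi^\circ$. Define
$$\|f\|_z^2=\mathrm E_z\sum_tf_t^2,\qquad |f|_z^2=\mathrm E_z\sum_t\mathrm{Var}_z(f_t\mid s_t).$$

The ratios $P_z/P_\circ$ lie in $[K^{-1},K]$, where $K=e^{4\beta\varepsilon H}$. Hence both squared seminorms are within a factor $K$ of their versions under $\pi^\circ$. For the second, use that a variance is a minimum of mean squares. By (12), also $\|Q_z-\theta_z\|_\infty\le3\varepsilon$.

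The scores $\psi_t=\beta(h_t-\mathrm E_z[h_t\mid s_t])$ are martingale differences. Therefore
$$\mathrm E_z\Big(\sum_t\psi_t\Big)^2=\mathrm E_z\sum_t\psi_t^2=\beta^2|h|_z^2 .$$
Differentiating the episode law and the Bellman equation gives
$$\partial_zP_z=P_z\sum_t\psi_t,\qquad \partial_zQ_z(s_t,a_t)=\mathrm E_z\Big[\sum_{k>t}\psi_k\,(Q_z-\theta_z)_k\ \Big|\ s_t,a_t\Big].$$
Let $e'=Q_0-\hat q_{\omega'}$. Cauchy–Schwarz and integration over $z$ yield
$$\|Q_1-Q_0\|_1\le3K^{3/2}\beta\varepsilon H\,|h|_\circ,$$
$$|(B_1-B_0)(f,e')|\le K^{3/2}\beta\varepsilon\sqrt H\,|h|_\circ\,N_1(f).$$
Applying (11) at both points gives
$$B_1(f,f)=B_1(f,Q_1-Q_0)+(B_1-B_0)(f,e').$$
Moreover, $|f|_1\le N_1(f)$, because $f_{t-1}$ is determined before $a_t$ is drawn. Consequently,
$$|f|_1\le N_1(f)\le8K^{3/2}\beta\varepsilon H\,|h|_\circ .$$

Use the fixed weights $\rho=d_{\pi^\circ}$ in Lemma 2, and define the positive semidefinite form
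$$C(f,h)=\sum_sd_{\pi^\circ}(s)\int_0^1\mathrm{Cov}_z(f,h\mid s)\,dz .$$
The left side of (5) equals $\beta C(h,h-f)$. The quadratic form of $C$ is within a factor $K$ of $|\cdot|_\circ^2$. Thus
$$C(f,f)^{1/2}\le8K^3\beta\varepsilon H\,C(h,h)^{1/2}\le\tfrac25e^{3/5}\,C(h,h)^{1/2}.$$
Since $\frac25e^{3/5}<1$, condition (5) holds. Uniqueness and convergence follow as in Step 3 of Section 3.3.

**The horizon is necessary for uniqueness.** Let $\beta=1$. Take one state per time step and two actions. The reward is $-\log2$ before time $T$ and zero at time $T$. Use the single feature $\phi=\mathbf 1\{a=1\}$ and the Monte Carlo critic.

For $\theta=\hat q_\omega$, each action distribution has relative entropy $k(\omega)=\omega^2/8+O(\omega^4)$ with respect to the uniform one. Hence $Q^\pi(s_t,a)=-(T-t)k(\omega)$, and the equilibrium equation is
$$\omega+\frac T2k(\omega)=0 .$$
One root is zero. The left side is negative just below zero, and it is positive at $\omega=-17/T$ for large $T$. A second root lies between these points. Its error is at most $2|\omega|\le34/T$. ∎
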